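\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\1}{\mathbf{1}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\val}{\operatorname{val}}

\title{Deterministic Spectral Sparsification of Directed Graphs\\
in Almost-Linear Work and Polylogarithmic Depth\\
for Fixed Accuracy and Polynomial Integer Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A singular-value (SV) sparsifier of a directed graph is a reweighted subgraph
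that has the same degrees and approximates the graph in a strong spectral
sense. Ordinary spectral sparsification and Eulerian sparsification both
reduce to finding one. Let $G$ be a directed multigraph with $n$ vertices,
$m\le n^{O(1)}$ edges and polynomially bounded positive integer weights, and
let $0<\eps\le1/2$. For every integer $p\ge1$ and some
$\Gamma=(\eps^{-1}\log n)^{2^{O(p)}}$, we deterministically compute an
$\eps$-SV sparsifier with $n\Gamma$ edges using
\[
  m\,n^{1/p}\,\Gamma\ \text{ work}
  \qquad\text{and}\qquad
  (2^p\eps^{-1}\log n)^{O(1)}\ \text{ depth}.
\]
For $\eps\ge\log^{-O(1)}n$, this gives $n\log^{O_\gamma(1)}n$ edges in
$O(m^{1+\gamma})$ work for any fixed $\gamma>0$, or $n^{1+o(1)}$ edges in
$m^{1+o(1)}$ work. The depth is polylogarithmic in both cases.

Li and Vaughn gave a sequential deterministic algorithm for undirected graphs
that takes $m^{1+o(1)}+\widetilde O_\eps(n^2)$ time. Our algorithm handles
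directed graphs, is parallel, and has no quadratic term, at the price of
larger powers of $\log n$ and $1/\eps$. It uses no expander decomposition and
no linear-system solver. Short cycles reduce sparsification to a signing
problem, and repeated hashing and squaring certify the spectral norm of a
signing from a small family of walks.
\end{abstract}

\section{Introduction}

A reweighted subgraph $H$ of an undirected graph $G$ is a
$(1\pm\eps)$-spectral sparsifier if the two Laplacians satisfy
\[
  (1-\eps)L_G\preceq L_H\preceq(1+\eps)L_G.
\]
The notion is due to Spielman and Teng~\cite{ST11}. Sampling by effective
resistance gives $O(n\eps^{-2}\log n)$ edges~\cite{SS11}, and
$O(n\eps^{-2})$ edges always suffice~\cite{BSS12}. With randomness, the latter
size can be reached in nearly-linear time for fixed $\eps$~\cite{LS17}, and
efficient parallel constructions of nearly-linear size are also
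known~\cite{KX16}.

Cohen et al.~\cite{CKP17} extended spectral approximation to Eulerian directed
graphs. Ahmadinejad, Peebles, Pyne, Sidford, and Vadhan~\cite{APPSV23}
introduced the stronger notion of singular-value (SV) approximation, which
applies to every directed graph. Both papers give randomized
nearly-linear-time constructions. See~\cite{CGP18,STZ24,Ana26} for further
constructions and better size bounds.

Much less is known without randomness. The algorithm of~\cite{BSS12} and the
deterministic algorithms for SV and Eulerian sparsifiers
in~\cite{LWZ25,WLZ26} take large polynomial time. Chuzhoy et
al.~\cite{CGL20} reach almost-linear time for undirected graphs, but with
approximation factor $n^{o(1)}$. The deterministic directed Laplacian solver
of~\cite{KMP22} also works with crude approximations of general graphs.
Bounded-independence sampling~\cite{DMVZ20} gives deterministic algorithms
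that use little space but enumerate a large set of seeds. The closest work to
ours is by Li and Vaughn~\cite{LV26}. For undirected graphs with polynomially
bounded weight ratio, they obtain $O(n\eps^{-2}\log^{24+o(1)}n)$ edges in
sequential time
\[
  m^{1+o(1)}+O\bigl(n^2\eps^{-9/2}\log^{113/2+o(1)}n\bigr).
\]

\paragraph{Our result.}
Let $G$ be a directed multigraph with positive integer weights at most $W$,
where $m,W\le n^{O(1)}$, and let $0<\eps\le1/2$. For every integer $p\ge1$,
Theorem~\ref{thm:main} deterministically computes an $\eps$-SV sparsifier with
\[
  n\Gamma\ \text{ edges},\qquad m\,n^{1/p}\,\Gamma\ \text{ work},\qquad
  (2^p\eps^{-1}\log n)^{O(1)}\ \text{ depth},
\]
where $\Gamma=(\eps^{-1}\log n)^{2^{O(p)}}$. The same bounds follow for
Eulerian sparsifiers and for degree-preserving spectral sparsifiers of
undirected graphs. Arbitrary positive weights are allowed in the undirected
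case if exact degrees are not required. The size is then multiplied by the
number of dyadic weight classes, as in~\cite{LV26}.

For $\eps\ge\log^{-O(1)}n$ we obtain polylogarithmic depth with either
$n\log^{O_\gamma(1)}n$ edges and $O(m^{1+\gamma})$ work, or $n^{1+o(1)}$ edges
and $m^{1+o(1)}$ work. We know of no earlier deterministic almost-linear-time
construction of Eulerian or SV sparsifiers with small constant error. We also
know of no earlier deterministic construction with almost-linear work and
polylogarithmic depth, even for undirected graphs.

We do not improve the edge count of~\cite{LV26}. Our exponents of $\log n$ and
$1/\eps$ are large and grow with $p$, so for polynomially small $\eps$ our
bounds may be vacuous.

\paragraph{Reducing sparsification to signing.}
Decompose the bipartite lift of $G$ into short cycles. On each cycle, double
every second edge and delete the others. This preserves degrees and leaves one
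sign to choose per cycle. The operation comes from Chu et al.~\cite{CGP18} and
was used for SV approximation in~\cite{STZ24}.

The resulting error is a bilinear form in two vectors of potential
differences. The difference across an edge can be recovered from the other
edges of any cycle through it. Using a Reed--Solomon code, we find many nearly
disjoint short cycles through most edges and average over them. After this
substitution, no sign controls more than a small part of any row of the error
matrix. It then suffices to make the spectral norm of that matrix small
compared with its absolute row sums. This is a weak form of the signing problem
of Bilu and Linial~\cite{BL06}, except that several edges share each sign.

\paragraph{Certifying a signing.}
The trace method bounds a spectral norm by a sum over closed walks, but there
are too many of them to list. We list only walks so short that about $n^{1/p}$
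start at each vertex. We place walks in small groups when they end at the same
vertex and their starting vertices have the same hash value. Cauchy--Schwarz
bounds the norm in terms of the pairs within groups. These pairs form a new,
slightly larger matrix whose entries join vertices with equal hash values.
After $O(p)$ repetitions the matrix is diagonal. The grouping is related to
derandomized squaring~\cite{RV05}, and Li and Vaughn use vertex blocks in their
self-reduction~\cite{LV26}. Here squaring restores the density that is lost by
passing to blocks.

\paragraph{Handling exceptional vertices.}
Signs from a small-bias space make this certificate succeed outside a small
set of vertices. We combine many such signings as the steps of a fractional
walk, and use multiplicative weights to keep any vertex from being affected
too often. This way of obtaining simultaneous guarantees in parallel follows
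Ghaffari, Grunau, and Rozho\v{n}~\cite{GGR23}.

\paragraph{Organization.}
Section~\ref{sec:prelim} fixes definitions and cost conventions.
Section~\ref{sec:partial} builds the certificate, and
Section~\ref{sec:signing} removes its exceptional set.
Section~\ref{sec:cycles} finds short cycles in parallel.
Section~\ref{sec:global} gives the reduction to signing and proves the main
theorem.

\section{Preliminaries}\label{sec:prelim}

Graphs may have parallel edges, and isolated vertices are ignored. Logarithms
are to base $2$. We write $\1_v$ for a standard basis vector and $\norm{M}$ for
the operator norm. The \emph{Schur test} states that
$\norm M\le\sqrt{\alpha\beta}$ if the absolute row sums of $M$ are at most
$\alpha$ and the absolute column sums are at most $\beta$.

For a directed graph $G$ with weights $w$, let $A_G(u,v)$ be the total weight
of the edges from $u$ to $v$. Define
\[
  Q_G(x,y):=\sum_{e=(u,v)}w(e)(x_u-y_v)^2,\qquad
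  \cE_G(x):=\min_yQ_G(x,y),\qquad
  \cF_G(y):=\min_xQ_G(x,y).
\]
In terms of the diagonal degree matrices, $\cE_G$ and $\cF_G$ are the quadratic
forms of $D_{\rm out}-A_GD_{\rm in}^{+}A_G^\top$ and
$D_{\rm in}-A_G^\top D_{\rm out}^{+}A_G$. The \emph{bipartite lift} of $G$ has
a left and a right copy of each vertex, and the edge $(u,v)$ joins the left
copy of $u$ to the right copy of $v$.

\begin{definition}[SV sparsifier~\cite{APPSV23}]
A reweighted subgraph $H$ of $G$ is an \emph{$\eps$-SV sparsifier} if it has
the same weighted in- and out-degrees as $G$ and, for all real $x,y$,
\[
  |x^\top(A_H-A_G)y|\le\frac\eps4\bigl(\cE_G(x)+\cF_G(y)\bigr).
\]
\end{definition}

\begin{lemma}[Consequences of SV approximation]\label{lem:consequences}
Let $H$ be an $\eps$-SV sparsifier of $G$.
\begin{enumerate}[label=(\roman*)]
\item $(1-\eps)Q_G\le Q_H\le(1+\eps)Q_G$.
\item With directions forgotten, $H$ is a $(1\pm\eps)$-spectral sparsifier of
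$G$ with the same weighted degrees.
\item Suppose $G$ is Eulerian. Put $\vec L_G:=D_{\rm out}-A_G^\top$ and
$U:=(\vec L_G+\vec L_G^\top)/2$. Then
$|x^\top(\vec L_H-\vec L_G)y|\le\frac\eps2(x^\top Ux+y^\top Uy)$ for all $x,y$,
which is $\eps$-approximation in the sense of~\cite{CKP17}.
\end{enumerate}
\end{lemma}

\begin{proof}
Since degrees agree, $Q_H(x,y)-Q_G(x,y)=-2x^\top(A_H-A_G)y$. Both $\cE_G(x)$
and $\cF_G(y)$ are at most $Q_G(x,y)$, which gives (i). Taking $y=x$ gives
(ii). For (iii), both $\cE_G(x)$ and $\cF_G(x)$ are at most
$Q_G(x,x)=2x^\top Ux$.
\end{proof}

\begin{lemma}[Composition]\label{lem:composition}
\begin{enumerate}[label=(\roman*)]
\item If $G$ is an edge-disjoint union of graphs $G_j$, then a union of
$\theta$-SV sparsifiers of the $G_j$ is a $\theta$-SV sparsifier of $G$.
\item If $G_{t+1}$ is a $\theta$-SV sparsifier of $G_t$ for $0\le t<R$, and
$R\theta\le1/2$, then $G_R$ is a $2R\theta$-SV sparsifier of $G_0$.
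\end{enumerate}
\end{lemma}

\begin{proof}
A sum of minima is at most the minimum of the sum. Hence
$\sum_j\cE_{G_j}\le\cE_G$ and $\sum_j\cF_{G_j}\le\cF_G$, proving (i). In (ii),
Lemma~\ref{lem:consequences}(i) gives
$\cE_{G_t}\le(1+\theta)^t\cE_{G_0}\le2\cE_{G_0}$, and likewise for $\cF$. Now
add the $R$ errors.
\end{proof}

\paragraph{Cost conventions.}
We use the CREW PRAM with words of logarithmic length. Work also bounds
sequential time. Until the proof of the main theorem, fix $\eps$, an integer
$p\ge1$ and a size bound $N\ge16$, and put
\[
  \Lambda:=2^p\eps^{-1}\log N.
\]
An algorithm is \emph{fast} if it is deterministic and, on an input with
$m\le N$ edges, uses
\[
  m\,N^{O(1/p)}\Lambda^{2^{O(p)}}\ \text{ work}
  \qquad\text{and}\qquad
  \Lambda^{O(1)}\ \text{ depth}.
\]
The logarithm of this work bound is $\Lambda^{O(1)}$. Thus sorting, prefix sums,
minima, and arithmetic on $\Lambda^{O(1)}$-bit integers all fit within the
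depth bound. Running $\Lambda^{O(1)}$ fast algorithms in sequence is again
fast. We rely on the following standard tools.

\begin{lemma}[Parallel primitives]\label{lem:tools}
Each of the following can be computed deterministically, in depth
polylogarithmic in the stated work.
\begin{enumerate}[label=(\roman*)]
\item A maximal independent set of a graph with $n$ vertices and $m$ edges, in
$(n+m)\log^{O(1)}n$ work~\cite{GS89}.
\item A proper $(\Delta+1)$-coloring of a graph of maximum degree $\Delta$, in
polynomial work~\cite{Lub86}.
\item For $0<\beta<1$, a multiset $\Omega\subseteq\{\pm1\}^n$ of size
$(\beta^{-1}\log 2n)^{O(1)}$ such that
$|\mathbb E_{s\in\Omega}\prod_{i\in T}s_i|\le\beta$ for all nonempty
$T\subseteq[n]$, in $n(\beta^{-1}\log 2n)^{O(1)}$ work~\cite{NN93,AGHP92}.
\end{enumerate}
\end{lemma}

\section{Signing Outside a Small Set}\label{sec:partial}

This section finds a signing whose norm is small once a light set of vertices
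has been removed. We first count walks whose labels overlap. We then construct
a sequence of matrices ending in a diagonal one, choose the signs, and pass a
norm bound back along the sequence.

\begin{definition}[Labeled graph]
A \emph{labeled graph} is a loopless undirected multigraph in which each edge
$e$ has a label $\iota(e)\in I$ and a fixed sign $\xi_e\in\{\pm1\}$. Every label
in $I$ is used. For $s\in\mathbb R^I$, put
\[
  A(s):=\sum_{e=uv}\xi_es_{\iota(e)}(\1_u\1_v^\top+\1_v\1_u^\top).
\]
The graph is \emph{$D$-proper} if its maximum degree is at most $D$, the edges
at each vertex have distinct labels, and each label is on at most $D^{10}$
edges.
\end{definition}

\begin{lemma}[Signing outside a small set]\label{lem:partial}
Let $\Lambda^{-a}\le\eta\le1$ for a constant $a$. Let
$D=\lceil\Lambda^{2^{Cp}}\rceil$, where $C$ is any constant that is large
enough in terms of $a$. Suppose we are given a $D$-proper labeled graph on $V$
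with at most $N$ vertices and at most $N$ edges, and nonnegative integer vertex
weights $\omega$ of $\Lambda^{O(1)}$ bits. A fast algorithm finds
$s\in\{\pm1\}^I$ and $S\subseteq V$ with
\[
  \omega(S)\le\eta\,\omega(V)
  \qquad\text{and}\qquad
  \norm{PA(s)P}\le\eta D,
\]
where $P$ is the coordinate projection onto $V\setminus S$.
\end{lemma}

\subsection{Parameters and Walk Counts}

Set $r:=16p$, $\delta:=2^{-r-2}$ and $\sigma:=2^{-2r}$. Let $k$ be the least
positive multiple of $20/\sigma$ with $D^k\ge N^{1/p}$, and put
\[
  d:=D^k,\qquad \tau:=d^\sigma,\qquad \ell:=2^rk.
\]
Then $k$ is even, $\tau\ge D^{20}$ is an integer, and
$d\le N^{1/p}D^{20/\sigma}$. Since $k\le\log N+20/\sigma$, we have
$\ell\le\Lambda^{O(1)}$ with an absolute exponent. We take $C$ so large that
$D^{\sigma/4}\ge2\ell$ and $D^{2^{-3r}}\ge7/\eta$. Using $4r\le2^{r-3}$, we
obtain
\begin{equation}\label{eq:parameters}
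  2D^{10}(2\ell)^k\le\tau,\qquad
  3r/\eta\le\tau,\qquad
  \tau^{4r}\le d^{\delta/2}\le d^{1/64}.
\end{equation}
The comparisons between powers of $\tau$ and $d$ below all follow from
\eqref{eq:parameters}.

A \emph{segment} is a directed walk of $k$ steps. Its \emph{value} is the
product of $\xi_es_{\iota(e)}$ over its steps. Thus $A(s)^k(u,v)$ is the total
value of the segments from $u$ to $v$. A segment is \emph{degenerate} if fewer
than $k/2$ labels occur on it exactly once.

\begin{lemma}[Walk counts]\label{lem:counts}
\begin{enumerate}[label=(\roman*)]
\item At most $\tau d^{3/4}$ degenerate segments start at any given vertex. The
same bound holds for those ending at a given vertex.
\item If $Y\subseteq I$, $|Y|\le\ell$ and $0<\beta\le1$, then at most
$\tau d^{1-\beta}$ segments in the whole graph have $\beta k$ or more steps with
labels in $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
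A degenerate segment has fewer than $3k/4$ distinct labels. There are at most
$2^k$ ways to choose the steps at which a new label appears. Each such step has
at most $D$ choices. Every other step has at most $k$ choices, because the
labels at a vertex are distinct. The count is at most $(2k)^kd^{3/4}$. Reversing
the walks gives the second part of (i).

For (ii), mark $j=\lceil\beta k\rceil$ steps with labels in $Y$, in at most
$2^k$ ways. The first marked step is one of at most $2\ell D^{10}$ directed
edges. Extend the walk from it in both directions. Each further marked step has
at most $\ell$ choices, and each unmarked step has at most $D$. The count is at
most $2D^{10}(2\ell)^kD^{k-j}\le\tau d^{1-\beta}$.
\end{proof}

\subsection{Hashing and Squaring}

Choose a prime $K\in[d^{1/16},2d^{1/16}]$. Since $K^r\ge d^p\ge N$, we can
assign distinct polynomials $\pi_v$ of degree less than $r$ over $\F_K$ to the
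vertices.

A \emph{term} $t$ of level $i$ consists of a row $u(t)\in V$, a column
$v(t)\in V$, and a list of $2^i$ nondegenerate segments. Its value $\val(t)$ is
the product of the values of its segments. We will construct multisets
$\cT_0,\dots,\cT_r$ of terms without reference to $s$. They define matrices
\[
  M_i:=\sum_{t\in\cT_i}\val(t)\,\1_{u(t)}\1_{v(t)}^\top .
\]
The set $\cT_0$ has one term for each nondegenerate segment, with its start as
the row and its end as the column.

Two segments \emph{clash} if they have more than $\delta k$ labels in common.
Two terms clash if a segment of one clashes with a segment of the other. Put
$d_i:=d\tau^i$. We maintain the following properties, which hold for $i=0$.
\begin{enumerate}[label=(P\arabic*)]
\item Each row and each column contains at most $d_i$ terms of $\cT_i$. Each
segment occurs in at most $(2\tau)^i$ terms.
\item No two segments in the list of a term clash.
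\item For every $t\in\cT_i$, the polynomials $\pi_{u(t)}$ and $\pi_{v(t)}$ agree
at the distinct points $z_0,\dots,z_{i-1}\in\F_K$ chosen so far.
\end{enumerate}
By (P1) and Lemma~\ref{lem:counts}(ii), the number of terms of $\cT_i$ that
clash with a given term is at most
\begin{equation}\label{eq:clash}
  2^i\cdot\tau d^{1-\delta}\cdot(2\tau)^i\le d^{1-\delta/2}=:J.
\end{equation}

A \emph{cell} is the multiset of terms of $\cT_i$ with a given row and column.
A cell and its terms are \emph{heavy} if the cell has more than $d^{7/8}$ terms,
and \emph{light} otherwise. A point $z\in\F_K$ divides the light terms into
\emph{bins} according to the pair $(v(t),\pi_{u(t)}(z))$. A light term is
\emph{crowded} if it clashes with more than $\tau^4J/K$ other terms of its bin.
Let $S_i(z)$ be the set of columns that contain more than $d_i/\tau^2$ crowded
terms.

\begin{algorithm}[H]
\caption{$\textsc{Refine}(\cT_i)$, for $0\le i<r$}\label{alg:refine}
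\begin{algorithmic}[1]
\State Choose $z_i\in\F_K\setminus\{z_0,\dots,z_{i-1}\}$ minimizing
$\omega(S_i(z_i))$
\ForAll{bins for $z_i$, in parallel}
  \State Properly color the clash graph on the uncrowded terms with at most
  $2\tau^4J/K$ colors
  \State Cut each color class into \emph{groups} of exactly $\tau$ terms,
  leaving fewer than $\tau$ unused
\EndFor
\ForAll{ordered pairs $(t,t')$ of different members of one group, in parallel}
  \State Add to $\cT_{i+1}$ a term with row $u(t)$, column $u(t')$, and the
  segments of both $t$ and $t'$
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One refinement]\label{lem:refine}
Algorithm~\ref{alg:refine} preserves (P1)--(P3), and
$\omega(S_i(z_i))\le\omega(V)/\tau$. Each column outside $S_i(z_i)$ contains at
most $2d_i/\tau^2$ light terms that belong to no group.
\end{lemma}

\begin{proof}
A grouped term is the first member of $\tau-1$ pairs and the second member of
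$\tau-1$ pairs. This gives (P1). Members of a group do not clash, which gives
(P2). Their row polynomials agree at $z_i$. They also agree with the polynomial
of their common column at $z_0,\dots,z_{i-1}$, which gives (P3).

Let $z$ be uniform among the unused points, of which there are at least $K/2$.
Two distinct vertex polynomials agree at $z$ with probability at most $2r/K$.
Fix a light term. Its own cell has at most $d^{7/8}\le J/K$ terms. By
\eqref{eq:clash}, the expected number of terms in its bin that clash with it is
at most $J/K+2rJ/K\le\tau J/K$. Markov's inequality shows that it is crowded
with probability at most $\tau^{-3}$. A second application shows that each
column lies in $S_i(z)$ with probability at most $1/\tau$. The bound on
$\omega(S_i(z_i))$ follows.

The clash graph on the uncrowded terms of a bin has maximum degree at most
$\tau^4J/K$, and this number is at least $1$. Lemma~\ref{lem:tools}(ii)
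therefore supplies the coloring. A column has at most $K$ bins, so at most
$2\tau^5J\le d_i/\tau^2$ of its uncrowded terms are unused. Outside $S_i(z_i)$,
it also has at most $d_i/\tau^2$ crowded terms.
\end{proof}

\subsection{Choosing the Signs}

The signs are needed only to produce cancellation within heavy cells. Let $H_i$
be the part of $M_i$ contributed by heavy terms. Let $S'(s)$ be the set of
vertices $u$ such that $\sum_v|H_i(u,v)|>d_i/\tau^2$ for some $0\le i\le r$.
Take $\Omega\subseteq\{\pm1\}^I$ from Lemma~\ref{lem:tools}(iii) with
$\beta=d^{-1/16}$.

\begin{lemma}[Cancellation in heavy cells]\label{lem:heavy}
Some $s\in\Omega$ satisfies $\omega(S'(s))\le(r+1)\omega(V)/\tau$.
\end{lemma}

\begin{proof}
The value of a term is a fixed sign times $\prod_{j\in T}s_j$, where $T$ is the
set of labels that occur an odd number of times in its list. Clearly
$|T|\le\ell$. At least $k/2$ labels occur exactly once on the first segment. By
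(P2), at most $2^r\delta k=k/4$ of them occur on another segment of the term. So
the first segment has at least $k/4$ steps with labels in $T$. By
Lemma~\ref{lem:counts}(ii) and (P1), at most
$\tau d^{3/4}(2\tau)^r\le d^{13/16}$ terms of one level have the same set $T$.

Consider a heavy cell $(u,v)$ with $c>d^{7/8}$ terms. Expand the square of its
entry. At most $c\,d^{13/16}$ ordered pairs of terms have equal sets $T$. Every
other pair has expectation at most $\beta$ in absolute value. Hence
\[
  \mathbb E_{s\in\Omega}\,H_i(u,v)^2\le c\,d^{13/16}+\beta c^2
  \le2d^{-1/16}c^2.
\]
It follows that $\mathbb E\sum_v|H_i(u,v)|\le2d^{-1/32}d_i\le d_i/\tau^3$.
Markov's inequality and a union bound over the levels give
$\Pr[u\in S'(s)]\le(r+1)/\tau$ for every $u$. Sum this with weights $\omega$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:partial}]
Construct $\cT_0,\dots,\cT_r$, choose $s\in\Omega$ minimizing $\omega(S'(s))$,
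and put $S:=S'(s)\cup\bigcup_{i<r}S_i(z_i)$. Then
$\omega(S)\le(2r+1)\omega(V)/\tau\le\eta\,\omega(V)$.

\paragraph{The norm at one level.}
Put $\rho_i:=\norm{PM_iP}/d_i$. For $i<r$, write $M_i=H_i+U_i+G_i$, where $U_i$
comes from the ungrouped light terms and $G_i$ from the grouped terms. The Schur
test, (P1), the definition of $S'(s)$ and Lemma~\ref{lem:refine} give
\[
  \norm{PH_iP}\le d_i/\tau,\qquad \norm{PU_iP}\le2d_i/\tau.
\]
Define matrices $Y$ and $Z$ with one column for each group $g$. That column is
$\sum_{t\in g}\val(t)\1_{u(t)}$ in $Y$. In $Z$ it is $\1_v$, where $v$ is the
common column of the terms of $g$. Then $G_i=YZ^\top$. The matrix $ZZ^\top$ is
diagonal with entries at most $d_i/\tau$. By the definition of $\cT_{i+1}$, the
matrix $YY^\top-M_{i+1}$ is diagonal with entries in $[0,d_i]$. Therefore
\[
  \norm{PG_iP}^2\le\norm{ZZ^\top}\,\norm{PYY^\top P}
  \le\frac{d_i}{\tau}\bigl(d_i+d_{i+1}\rho_{i+1}\bigr)
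  =d_i^2\Bigl(\frac1\tau+\rho_{i+1}\Bigr),
\]
and so
\begin{equation}\label{eq:recurrence}
  \rho_i\le\frac3\tau+\sqrt{\frac1\tau+\rho_{i+1}}.
\end{equation}

\paragraph{Returning to $A(s)$.}
By (P3), $M_r$ is diagonal. A light cell contributes at most $d^{7/8}$ to it,
and a heavy cell outside $S$ contributes at most $d_r/\tau^2$. Thus
$\rho_r\le1/\tau$. Since $3+\sqrt7\le6$, downward induction using
\eqref{eq:recurrence} gives $\rho_i\le6\tau^{-2^{i-r}}$.
Lemma~\ref{lem:counts}(i) and the Schur test give
$\norm{A(s)^k-M_0}\le\tau d^{3/4}\le d/\tau$. Hence
\[
  \norm{PA(s)^kP}\le7d\,\tau^{-2^{-r}}.
\]
Let $x=Px$ be a unit vector. As $k$ is even, Jensen's inequality in an
eigenbasis of $A(s)$ gives $|x^\top A(s)x|^k\le x^\top A(s)^kx$. Taking $k$th
roots, we conclude that $\norm{PA(s)P}\le7D^{1-2^{-3r}}\le\eta D$.

\paragraph{Work and depth.}
With $m$ edges, each level has at most $2md_r\le2md^2$ terms, each of size
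$\Lambda^{O(1)}$. Sorting identifies the cells and bins. Clashes are tested only
within a column, and each graph to be colored has at most $d^2$ vertices. All
candidates for $z_i$, and all $s\in\Omega$, are evaluated in parallel. The prime
$K$ is found by parallel trial division. The work is $m(d\Lambda)^{O(1)}$, and
there are $O(r)$ stages of depth $\Lambda^{O(1)}$. Since
$d\le N^{1/p}\Lambda^{2^{O(p)}}$, the algorithm is fast.
\end{proof}

\section{Signing a Labeled Graph}\label{sec:signing}

We now obtain a norm bound on all vertices. We cannot simply drop the labels
that touch $S$, because their edges may also lie elsewhere. Instead, each
signing from Lemma~\ref{lem:partial} is used as one short step from the center
of $[-1,1]^I$ toward a corner. Vertices affected by an exceptional set become
heavier in later steps.

\begin{theorem}[Deterministic parallel signing]\label{thm:signing}
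Let $\Lambda^{-a}\le\eta\le1$ for a constant $a$. Let
$D=\lceil\Lambda^{2^{Cp}}\rceil$, where $C$ is any constant that is large
enough in terms of $a$. Consider a labeled graph with at most $N/2$ edges and
maximum degree at most $\Delta$. Suppose that each label is on at most
$\Delta/D$ edges at any vertex, and on at most $D^{10}$ edges in total. Then a
fast algorithm finds $s\in\{\pm1\}^I$ with $\norm{A(s)}\le\eta\Delta$.
\end{theorem}

\begin{algorithm}[H]
\caption{$\textsc{Sign}$, for a $D$-proper labeled graph}\label{alg:sign}
\begin{algorithmic}[1]
\State $R\gets\lceil2\eta^{-1}\log(6N)\rceil$,\quad
$T\gets\lceil R^2\ln(2NR)\rceil$,\quad $x\gets0\in\mathbb R^I$,\quad
$\omega\gets\1$
\While{some label $j$ is \emph{active}, meaning $|x_j|<1$}
  \State Restrict to the edges with active labels, and put
  $\omega'_v\gets\sum_{e=uv}(\omega_u+\omega_v)$
  \State Obtain $(s,S)$ from Lemma~\ref{lem:partial} with weights $\omega'$ and
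  accuracy $1/(2T)$
  \State Extend $s$ by zero to the inactive labels, and negate it if
  $\langle x,s\rangle<0$
  \State $x\gets x+s/R$
  \State For each $u$, let $b_u$ count the edges of the restricted graph at $u$
  that have an endpoint in $S$
  \State $\omega_u\gets(D+b_u)\,\omega_u$ for each $u$
\EndWhile
\State \Return $x$
\end{algorithmic}
\end{algorithm}

\begin{proof}
We may assume that there is an edge, so $\Delta/D\ge1$. Split every vertex into
$c:=\lceil\Delta/D\rceil\le2\Delta/D$ copies. Sort its edges by label and deal
them cyclically to the copies. The resulting graph is $D$-proper and has at most
$N$ non-isolated vertices. Its matrix $A'(s)$ satisfies
$A(s)=B^\top A'(s)B$, where $B$ copies coordinates and $\norm B^2\le c$. It
suffices to make $\norm{A'(s)}\le\eta D/2$. Run Algorithm~\ref{alg:sign} on the
split graph.

\paragraph{Number of iterations.}
The coordinates of $x$ remain multiples of $1/R$ in $[-1,1]$. The quantity
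$\Psi:=\sum_j(1-x_j^2)$ is at most the number $\nu$ of active labels. Since
$\langle x,s\rangle\ge0$, an iteration decreases $\Psi$ by at least
$\nu/R^2\ge\Psi/R^2$. After $T$ iterations we would have $\Psi\le1/(2R)$,
whereas one active label contributes at least $1/R$. So the algorithm stops
within $T$ iterations, with $x\in\{\pm1\}^I$. We have $T\le\Lambda^{O(1)}$, with
an exponent depending only on $a$, and the weights have $O(T\log D)$ bits.
Thus Lemma~\ref{lem:partial} applies when $C$ is large, and the algorithm is
fast.

\paragraph{The exceptional edges.}
In each iteration,
\[
  \sum_u\omega_ub_u\le\omega'(S)\le\frac{\omega'(V)}{2T}
  \le\frac{D\,\omega(V)}T.
\]
After all $t\le T$ iterations, therefore,
$\omega(V)\le ND^t(1+1/T)^t\le3ND^t$. Let $\bar b_u$ be the sum of $b_u$ over the
iterations. Since $b_u\le D$ and $1+y\ge2^y$ on $[0,1]$, we have
$\omega_u\ge D^t2^{\bar b_u/D}$. Hence $\bar b_u\le D\log(3N)$.

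\paragraph{Total error.}
In each iteration, $A'(s)$ is the sum of $PA'(s)P$ and the contribution of the
edges that touch $S$. The first part has norm at most $D/(2T)$. The second parts
add up to a symmetric matrix whose absolute row sum at $u$ is at most
$\bar b_u$. By the Schur test,
\[
  \norm{A'(x)}\le\frac1R\Bigl(\frac D2+D\log(3N)\Bigr)\le\frac{\eta D}2.
  \qedhere
\]
\end{proof}

\section{Short Cycles in Parallel}\label{sec:cycles}

Short cycle decompositions were introduced in~\cite{CGP18}, and faster
constructions appear in~\cite{LSY19,PY19}. We need one that is deterministic and
has small depth. A simpler version of the refinement in
Section~\ref{sec:partial} provides it. A \emph{circuit} is a nonempty closed
walk that repeats no edge. Set
\[
  h:=\lceil(\log N)/p\rceil+p+4,\qquad \lambda:=6h\,2^p\le\Lambda^{O(1)}.
\]

\begin{lemma}[Circuit decomposition]\label{lem:cycles}
Given a bipartite multigraph with at most $n$ vertices and $m\le N$ edges, a
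fast algorithm finds edge-disjoint circuits of length at most $\lambda$ that
cover all but at most $8\lambda n$ edges.
\end{lemma}

\begin{proof}
Suppose that $m>8\lambda n$. We show how to find at least $m/(2\lambda^2)$
edge-disjoint circuits of length at most $\lambda$. Removing them and repeating
$O(\lambda^2\log N)$ times proves the lemma. In this proof put $k:=6h$, so
$\lambda=2^pk$.

\paragraph{Initial walks.}
Split each vertex $v$ into $\lceil\deg(v)/3\rceil$ copies of degree at most $3$.
Each side now has at most $(m+2n)/3$ vertices. Add vertices to equalize the
sides, and add at most $2n$ dummy edges to make the graph $3$-regular and
bipartite. It has at most $m\le2^{hp}$ vertices. Name them by distinct strings
of $p$ digits in base $2^h$.

A \emph{strand} is a directed walk of $k$ steps that never uses the same edge
twice in a row. There are at least $m2^k$ strands, and each edge lies on at most
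$k2^k$ of them. Discard the strands that use a dummy edge. This loses at most
$2nk2^k\le m2^k/4$ strands.

\paragraph{Pairing.}
At stage $i$ we keep a collection of \emph{chains}. A chain is a walk made of
$2^i$ strands, each possibly reversed, and the names of its two ends agree in
their first $i$ digits. Each strand is used at most once in the collection. At
stage $0$ the chains are the remaining strands.

The \emph{suffix} of a chain is its last $2h$ steps. These are the last $2h$
steps of a strand or the reversed first $2h$ steps of one. Thus at most
$2^{k-2h+1}$ chains share a suffix. To pass to stage $i+1$, put the chains into
bins by their last vertex and digit $i+1$ of their first vertex. Discard every
bin with fewer than $2^{k-2h+2}$ chains. In a remaining bin of size $c$, sort by
suffix and pair position $j$ with position $j+\lfloor c/2\rfloor$, for
$1\le j\le\lfloor c/2\rfloor$. Discard the last chain if $c$ is odd. Paired
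chains have different suffixes. Replace each pair by the first chain followed
by the reverse of the second. The ends of the new chain agree in $i+1$ digits.

Each stage has at most $m2^h$ bins. The number of strands lost in all $p$ stages
is therefore at most
\[
  2^p\cdot m2^h\cdot2^{k-2h+2}\le m2^k/4.
\]
At least $m2^{k-1-p}$ chains reach stage $p$, and each is a closed walk of
length $\lambda$.

\paragraph{Extracting circuits.}
Cancel the backtracking at each junction created by pairing. The two suffixes
there were different, so fewer than $2h$ steps disappear on either side. Every
strand has $6h$ steps, so part of every strand survives. What remains is a
nonempty walk from a vertex to itself that never uses an edge twice in a row. A
forest has no such walk. Hence each chain contains a cycle, which can be found
sequentially in $\lambda^{O(1)}$ steps.

Select one cycle from each chain. Each selected cycle shares an edge with at
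most $\lambda k2^k$ selected cycles, counting itself. By
Lemma~\ref{lem:tools}(i), we can compute a maximal edge-disjoint subfamily. Its
size is at least $m2^{k-1-p}/(\lambda k2^k)=m/(2\lambda^2)$. Undoing the vertex
splitting turns these cycles into circuits. The work is
$m2^{O(k)}\Lambda^{O(1)}=mN^{O(1/p)}\Lambda^{O(1)}$, and the depth is
$\Lambda^{O(1)}$.
\end{proof}

\section{Global Sparsification}\label{sec:global}

We use circuit decompositions in two ways. One decomposition specifies the
changes that we may make to the graph. The others supply linear identities that
turn the error into an instance of Theorem~\ref{thm:signing}. This removes a
constant fraction of the edges at one weight scale, and repetition gives the
main theorem.

\subsection{One Weight Scale}

\begin{lemma}[Removing a quarter of the edges]\label{lem:quarter}
Let $\Lambda^{-a}\le\theta\le1$ for a constant $a$. There is
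$\Gamma_0=\Lambda^{2^{O(p)}}$ with the following property. Given a unit-weight
directed multigraph $X$ with at most $n$ vertices and $m\ge n\Gamma_0$ edges,
where $2m^4\le N$, a fast algorithm finds a $\theta$-SV sparsifier of $X$ with
at most $3m/4$ edges, all of weight $1$ or $2$.
\end{lemma}

\begin{proof}
Let $\eta:=\theta/(2\lambda^3)$, and take $D$ from Theorem~\ref{thm:signing}
for this accuracy. By enlarging the constant there, we may assume that
$D\ge\max\{\lambda,\log N\}$. Choose a prime $q$ with
$D\log N\le q\le4D^2$, and put $\Gamma_0:=64q^2\lambda$. Identify the edges of
$X$ with those of its bipartite lift, which has at most $2n$ vertices.

\paragraph{Many circuits through an edge.}
Number the edges from $0$ to $m-1$. Let $\pi_e$ be the polynomial over $\F_q$
whose coefficients are the binary digits of the number of $e$. For $e\ne f$, the
polynomials $\pi_e$ and $\pi_f$ agree at no more than $\log N$ points. For all
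$z,c\in\F_q$ in parallel, apply Lemma~\ref{lem:cycles} to
$\{e:\pi_e(z)=c\}$. For each fixed $z$, the resulting circuits are
edge-disjoint. Let $Z_z(e)$ be the one that contains $e$, if there is one. Call
$e$ \emph{covered} if $Z_z(e)$ exists for every $z$.

Apply Lemma~\ref{lem:cycles} once more, to the covered edges, and let
$\mathcal C$ be the resulting family. The number of edges on no circuit of
$\mathcal C$ is at most $(q^2+1)\cdot16\lambda n\le m/2$.

Call $g\in\mathbb R^{E(X)}$ a \emph{gradient} if there are vertex vectors $x,y$
such that $g_e=x_u-y_v$ for every edge $e=(u,v)$. The alternating sum of a
gradient around a circuit of the lift is zero. Thus every covered edge
satisfies
\begin{equation}\label{eq:spread}
  g_e=\frac1q\sum_{z\in\F_q}\ \sum_{f\in Z_z(e)\setminus\{e\}}\pm\,g_f,
\end{equation}
with known signs that do not depend on $g$.

\paragraph{The error of one circuit.}
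Write $C\in\mathcal C$ as $u_1,v_1,\dots,u_t,v_t,u_{t+1}=u_1$, with the $u_i$ on
the left. Its edges are $e_i=(u_i,v_i)$ and $\bar e_i=(u_{i+1},v_i)$. For a sign
$s_C$, give each $e_i$ weight $1+s_C$ and each $\bar e_i$ weight $1-s_C$. Doing
this for all $C\in\mathcal C$ preserves all degrees and removes at least $m/4$
edges. Call the resulting graph $X_s$. Then
\[
  A_{X_s}-A_X=\sum_{C\in\mathcal C}s_CB_C,\qquad
  B_C:=\sum_{i=1}^t(\1_{u_i}-\1_{u_{i+1}})\1_{v_i}^\top.
\]

Fix $x,y$. Choose $y^*$ minimizing $Q_X(x,\cdot)$ and $x^*$ minimizing
$Q_X(\cdot,y)$. For $e=(u,v)$, put $g_e:=x_u-y^*_v$ and $g'_e:=x^*_u-y_v$. These
are gradients with $\norm g^2=\cE_X(x)$ and $\norm{g'}^2=\cF_X(y)$. Since
$\sum_i(x_{u_i}-x_{u_{i+1}})=0$,
\begin{equation}\label{eq:circuit}
\begin{aligned}
  x^\top B_Cy
  &=\sum_{i}(x_{u_i}-x_{u_{i+1}})(y_{v_i}-y_{v_1})\\
  &=\sum_{j<i}(g_{e_i}-g_{\bar e_i})(g'_{\bar e_j}-g'_{e_{j+1}})
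  =\sum_{e,e'\in C}\kappa_{ee'}\,g_e\,g'_{e'}.
\end{aligned}
\end{equation}
Here $\kappa_{ee'}\in\{0,\pm1\}$ depends only on the positions of $e$ and $e'$
in $C$.

\paragraph{The signing instance.}
Substitute \eqref{eq:spread} for both $g_e$ and $g'_{e'}$ in
\eqref{eq:circuit}. This gives
\begin{equation}\label{eq:error}
  x^\top(A_{X_s}-A_X)y=q^{-2}\,g^\top M(s)\,g'.
\end{equation}
The matrix $M(s)$ does not depend on $x$ or $y$. It has one summand
$\pm s_C\1_f\1_{f'}^\top$ for each tuple $(C,e,z,f,e',z',f')$ with
\[
  e,e'\in C,\qquad \kappa_{ee'}\ne0,\qquad
  f\in Z_z(e)\setminus\{e\},\qquad f'\in Z_{z'}(e')\setminus\{e'\}.
\]
Form a labeled graph on two disjoint copies of $E(X)$. Each tuple gives an edge
from $f$ in the first copy to $f'$ in the second, with label $C$ and the sign of
its summand. The matrix $A(s)$ of this graph has off-diagonal blocks $M(s)$ and
$M(s)^\top$, so $\norm{A(s)}=\norm{M(s)}$.

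We check the hypotheses of Theorem~\ref{thm:signing} at a vertex $f$ of the
first copy. The second copy is symmetric.
\begin{itemize}
\item For each $z$, at most $\lambda$ edges $e$ have $f\in Z_z(e)$. The edge $e$
determines $C$, and there are at most $q\lambda^2$ choices of $(e',z',f')$. So
the degree of $f$ is at most $\Delta:=q^2\lambda^3$.
\item Now also fix $C$. There are at most $\lambda$ choices of
$e\in C\setminus\{f\}$. For each, $f\in Z_z(e)$ forces $\pi_e(z)=\pi_f(z)$,
which leaves at most $\log N$ choices of $z$. So the label $C$ occurs at $f$ at
most $q\lambda^3\log N\le\Delta/D$ times.
\item Each label occurs at most $q^2\lambda^4\le16D^8\le D^{10}$ times in total.
\item Since $m\ge q^2\lambda$, the number of edges is at most
$m\Delta\le m^4\le N/2$.
\end{itemize}
The theorem gives signs with $\norm{M(s)}\le\eta q^2\lambda^3=q^2\theta/2$. By
\eqref{eq:error},
\[
  |x^\top(A_{X_s}-A_X)y|\le\frac\theta2\norm g\norm{g'}
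  \le\frac\theta4\bigl(\cE_X(x)+\cF_X(y)\bigr).
\]

The decompositions have at most $(q+1)m$ input edges in total, and the labeled
graph has at most $m\Delta$ edges. Both $q$ and $\Delta$ are
$\Lambda^{2^{O(p)}}$, so the algorithm is fast.
\end{proof}

\subsection{Weighted Graphs}

Lemma~\ref{lem:quarter} only doubles or deletes edges. Weights that are powers
of two therefore remain powers of two, and the lemma can be applied repeatedly
to each weight class.

\begin{algorithm}[H]
\caption{$\textsc{Sparsify}(G,\eps,p)$}\label{alg:sparsify}
\begin{algorithmic}[1]
\State Replace each edge by parallel copies whose weights are the powers of two
in its binary expansion
\State Let $m_0$ be the number of copies, and set $N\gets2(m_0+n)^4$
\State $R\gets\lceil6\log N\rceil$ and $\theta\gets\eps/(2R)$; take $\Gamma_0$
from Lemma~\ref{lem:quarter}
\For{$R$ rounds}
  \State Partition the edges into classes of equal weight
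  \ForAll{classes with at least $n\Gamma_0$ edges, in parallel}
    \State Scale the class to unit weights, apply Lemma~\ref{lem:quarter}, and
    scale back
  \EndFor
\EndFor
\State Merge the surviving copies of each original edge and \Return the result
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Deterministic parallel SV sparsification]\label{thm:main}
Let $G$ be a directed multigraph with $n\ge2$ vertices, $m$ edges, and positive
integer weights at most $W$, where $m,W\le n^{O(1)}$. Let $0<\eps\le1/2$, and
let $p\ge1$ be an integer. For some $\Gamma=(\eps^{-1}\log n)^{2^{O(p)}}$, a
deterministic algorithm computes an $\eps$-SV sparsifier of $G$ with at most
$n\Gamma$ edges using
\[
  m\,n^{1/p}\,\Gamma\ \text{ work}
  \qquad\text{and}\qquad
  (2^p\eps^{-1}\log n)^{O(1)}\ \text{ depth}.
\]
The hidden constants depend only on the exponent in the bound on $m$ and $W$.
\end{theorem}

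\begin{proof}
Run Algorithm~\ref{alg:sparsify}. The number of edges never exceeds $m_0$, and
$\theta\ge\Lambda^{-3}$, so each call to Lemma~\ref{lem:quarter} is valid. By
Lemma~\ref{lem:composition}(i), each round produces a $\theta$-SV sparsifier of
the preceding graph. By Lemma~\ref{lem:composition}(ii), the output is an
$\eps$-SV sparsifier of $G$.

There are never more than $c:=1+\lfloor\log W\rfloor+R=O(\log n)$ weight
classes. If a round starts with more than $2cn\Gamma_0$ edges, then at least half
of them lie in processed classes, and the round removes at least an eighth of
all edges. Since $(7/8)^RN<1$, this cannot happen in every round. The edge count
never increases, so the output has at most $2cn\Gamma_0$ edges.

The $R$ rounds use $m_0N^{O(1/p)}\Lambda^{2^{O(p)}}$ work and $\Lambda^{O(1)}$
depth. We have $m_0=O(m\log n)$ and $N=n^{O(1)}$. Because
$\eps^{-1}\log n\ge2$, we also have
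$\Lambda^{2^{O(p)}}=(\eps^{-1}\log n)^{2^{O(p)}}$. Finally, running the algorithm
with a large constant multiple of $p$ in place of $p$ reduces the factor
$N^{O(1/p)}$ to $n^{1/p}$.
\end{proof}

By Lemma~\ref{lem:consequences}, the output is an Eulerian $\eps$-sparsifier
when $G$ is Eulerian. Applied to any orientation of an undirected graph with
such weights, the theorem gives a $(1\pm\eps)$-spectral sparsifier with exactly
the same weighted degrees. The next corollary covers the weights allowed
in~\cite{LV26}.

\begin{corollary}[Undirected graphs with positive weights]\label{cor:undirected}
Let $G$ be a positively weighted undirected multigraph, let $0<\eps\le1/2$, and
suppose $m,\eps^{-1}\le n^{O(1)}$. Put
$b:=1+\lceil\log(w_{\max}/w_{\min})\rceil$. Counting the scaling and rounding of
an input weight as one operation, a $(1\pm\eps)$-spectral sparsifier with
$nb\,(\eps^{-1}\log n)^{2^{O(p)}}$ edges can be computed deterministically within
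the work and depth bounds of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The weights meet at most $b$ intervals $[2^j,2^{j+1})$. In each, round the
weights down to multiples of $2^j/\lceil3/\eps\rceil$. Every weight retains at
least a $1-\eps/3$ fraction of its value, and after scaling the weights are
integers of size $O(1/\eps)$. Orient the edges arbitrarily and apply
Theorem~\ref{thm:main} with accuracy $\eps/3$ to all classes in parallel. Scale
back and take the union. Lemma~\ref{lem:consequences}(ii) and
$(1-\eps/3)^2\ge1-\eps$ give the claim.
\end{proof}

\begin{corollary}[Almost-linear work and polylogarithmic depth]
In the setting of Theorem~\ref{thm:main}, let $\eps\ge\log^{-O(1)}n$. An
$\eps$-SV sparsifier can be computed deterministically in depth $\log^{O(1)}n$
with either
\begin{enumerate}[label=(\roman*)]
\item $n\log^{O_\gamma(1)}n$ edges and $O(m^{1+\gamma})$ work, for any fixed
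$\gamma>0$; or
\item $n^{1+o(1)}$ edges and $m^{1+O(1/\log\log n)}$ work.
\end{enumerate}
\end{corollary}

\begin{proof}
Without isolated vertices, $n\le2m$. For (i), take $p=\lceil2/\gamma\rceil$. For
(ii), take $p=\Theta(\log\log n)$ with a constant so small that the exponent
$2^{O(p)}$ in $\Gamma$ is $O(\sqrt{\log n})$. Then
$\Gamma=2^{O(\sqrt{\log n}\,\log\log n)}$ and $2^p=O(\log n)$.
\end{proof}

\end{document}
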